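\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}_c}
\newcommand{\Mh}{\hat{\mathcal{M}}_c}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Complete Sets of Integral Quadratic Constraints Are\\ Undecidable for ReLU and Other Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the set of all discrete-time integral quadratic constraints (IQCs) satisfied by an activation function. The static constraints of the repeated ReLU are known to be described by finitely many copositivity conditions. We show that no such description extends to dynamic constraints. There is a fixed filter order at which it is undecidable whether an integer matrix defines a valid IQC for a single ReLU. The same holds for two copies of any nonlinear Lipschitz activation with normalized slopes, for the incremental IQCs of one copy, and for the scalar sector-bounded and slope-restricted classes. Hence no algorithmically generated catalog of multipliers is complete. The main step is to prove that copositivity of banded Toeplitz operators is undecidable. We also show that, with only two delays, the complete set is semialgebraic if and only if the activation is linear. Finally, two positive results are given for ReLU. The static complete sets generate every IQC up to an explicit vanishing error, and their semidefinite relaxation, combined with lifting, is necessary and sufficient for stability.
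\end{abstract}

\section{Introduction}

This paper asks whether all integral quadratic constraints (IQCs) of a nonlinearity can be written down. An IQC is a quadratic inequality on filtered inputs and outputs, summed over time. The IQC framework \cite{mr97,veenman16} replaces a nonlinearity by a catalog of such inequalities and then tests stability with a semidefinite program (SDP). Larger catalogs give less conservative tests, so the natural goal is a complete catalog.

Noori, Hu, Dullerud, and Seiler \cite{complete} reached this goal for static quadratic constraints (QCs) on the repeated Rectified Linear Unit (ReLU). They described all QCs, and all incremental QCs, by finitely many copositivity conditions. A similar description of the static multipliers for sector-bounded nonlinearities appears in \cite{fullblock}. Dynamic constraints can be much stronger, but only subsets are known, such as the Zames-Falb multipliers \cite{carrasco16} and the ReLU IQCs in \cite{dynamic}. The Zames-Falb test is now known to fail on some stable systems \cite{kharitenko}. Three related topics were left for future work: the use of copositivity in dynamic IQCs \cite{dynamic}, the conservatism of the static complete set \cite{complete}, and the limit of long lifting horizons \cite{lifted}.

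The closest negative results concern closed loops. Stability is undecidable for saturated linear systems \cite{bbkt} and for linear systems with ReLU controllers \cite{korda}. So are boundedness of matrix products \cite{bt00} and stationarity of signed ReLU Hawkes processes \cite{hawkes}. Such results leave open whether a given multiplier can be checked, just as a given proof can be checked in an undecidable theory. They also leave open whether the complete set has a finite description at each filter order.

This paper makes four contributions:
\begin{enumerate}
\item Theorem~\ref{thm:main} shows that membership in the complete set is undecidable at a fixed filter order. It covers one ReLU, two copies of every normalized activation, incremental IQCs, and the classical sector and slope classes. Thus every effective catalog of IQCs is incomplete (Corollary~\ref{cor:catalog}).
\item Theorem~\ref{thm:toeplitz} shows that copositivity of scalar banded Toeplitz operators is undecidable. Consequently, so are exact bounds on the induced $\ell_2$ norm for nonnegative inputs studied in \cite{ebihara21} (Corollary~\ref{cor:gain}).
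\item Theorem~\ref{thm:two} shows that two delays already rule out a semialgebraic description for every nonlinear activation. This order is sharp for the scalar ReLU.
\item Theorems~\ref{thm:closure} and~\ref{thm:stab} address the three topics above. The static sets of \cite{complete} generate all ReLU IQCs in the limit, and the SDP of \cite{complete} becomes exact for stability under lifting.
\end{enumerate}

\section{Background}

\subsection{Notation}

$\Sym^n$ is the set of real symmetric $n\times n$ matrices and $|\cdot|$ is the Euclidean norm. Inequalities between vectors or signals hold entrywise. Signals are indexed by $\Z$, and $\|\cdot\|$ denotes the $\ell_2$ norm of a signal or the spectral norm of a matrix.

A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. By the Tarski-Seidenberg theorem \cite{bpr}, real quantifiers may be used in such a definition, and the truth of a quantified formula with integer coefficients is decidable. A set of integer matrices is \emph{enumerable} if an algorithm lists its elements. Decidable sets are enumerable. The Turing machines that do not halt on the empty input are not enumerable.

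\subsection{QCs for ReLU}

The scalar ReLU is $\phi(v)=\max(v,0)$, and $\Phi$ applies $\phi$ entrywise. Let $\Mc^m$ be the set of $M\in\Sym^{2m}$ whose quadratic form is nonnegative at $(v,\Phi(v))$ for all $v\in\R^m$. For a diagonal matrix $D$ with diagonal entries $\pm1$, define
\[
E_D:=\begin{bmatrix} D\\ \frac12(I+D)\end{bmatrix}.
\]
Theorem 1 of \cite{complete} states that $M\in\Mc^m$ if and only if $E_D^\top ME_D$ is copositive for all such $D$. The relaxed set $\Mh^m\subseteq\Mc^m$ requires each $E_D^\top ME_D$ to be the sum of a positive semidefinite matrix and an entrywise nonnegative matrix.

\subsection{IQCs and Incremental IQCs}

An \emph{activation} is a globally Lipschitz function $f:\R\to\R$ with $f(0)=0$. It acts entrywise on vectors and signals. We call $f$ \emph{normalized} if its difference quotients have infimum $0$ and supremum $1$. Examples are ReLU, $\tanh$, saturation, and deadzone.

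Any nonlinear activation, with extreme slopes $\alpha<\beta$, becomes normalized when replaced by $(f(v)-\alpha v)/(\beta-\alpha)$. This changes the matrices below by a fixed congruence, which is rational if $\alpha$ and $\beta$ are.

We use the finite impulse response (FIR) filters of \cite{dynamic}. For $v,w\in\ell_2^{n_v}$ and $M\in\Sym^{2n_v(N+1)}$, let
\begin{align*}
r(k)&:=\big(v(k),\ldots,v(k-N),\,w(k),\ldots,w(k-N)\big),\\
J_M(v,w)&:=\sum_{k\in\Z} r(k)^\top M r(k).
\end{align*}

\begin{definition}
The \emph{complete set of order $N$} for a family of pairs $(v,w)$ in $\ell_2$ consists of all $M$ with $J_M(v,w)\ge0$ on that family. We write:
\begin{itemize}
\item $\I_N(f,n_v)$ for the pairs $(v,f(v))$ with $v\in\ell_2^{n_v}$;
\item $\I_N^{inc}(f)$ for the scalar pairs $(\bar v-\hat v,\,f(\bar v)-f(\hat v))$ with $\bar v,\hat v\in\ell_2$;
\item $\I_N^{sec}$ for the scalar \emph{sector pairs}, which satisfy $w(k)=\delta(k)v(k)$ with $\delta(k)\in[0,1]$;
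\item $\I_N^{slope}$ for the scalar pairs $(v,f(v))$, where $f$ ranges over all activations with difference quotients in $[0,1]$.
\end{itemize}
\end{definition}

These are soft IQCs. The \emph{hard} versions require every partial sum $\sum_{k\le k_0}r(k)^\top Mr(k)$ to be nonnegative. The form $J_M$ is continuous and shift invariant, so one-sided signals give the same sets. Note that $\I_0(\phi,n_v)=\Mc^{n_v}$.

\section{Complete Sets of IQCs and Incremental IQCs}

\subsection{Undecidability of the Complete Sets}

The next theorem is the main result.

\begin{theorem}\label{thm:main}
There is an integer $N_0$ with the following property. For every $N\ge N_0$ and every normalized activation $f$, the integer matrices in each of the following sets are not enumerable. In particular, membership is undecidable.
\begin{enumerate}
\item[(a)] $\I_N(\phi,n_v)$ for any $n_v\ge1$.
\item[(b)] $\I_N(f,n_v)$ for any $n_v\ge2$.
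\item[(c)] $\I_N^{inc}(f)$.
\item[(d)] $\I_N^{sec}$ and $\I_N^{slope}$.
\end{enumerate}
The same holds for the hard versions of these sets.
\end{theorem}

The proof occupies the rest of this section. We encode a Turing machine in a quadratic form on several nonnegative signals. We then interleave these signals into one. Finally, we replace nonnegativity by a sector bound. Each step must be exact, because a machine that halts late produces only a very small violation.

\subsection{A Form on Several Nonnegative Signals}

We start from a bias-free version of the known simulation of Turing machines by recurrent networks \cite{ss95}.

\begin{lemma}\label{lem:net}
There are a fixed matrix $W\in\Q^{m\times m}$ with $\|W\|\le\frac12$ and an algorithm with the following property. Given a Turing machine $\tau$, it returns $\xi_0\in\Q^m$ with $\xi_0\ge0$ and $|\xi_0|\le1$. Some point of the orbit $\xi_{j+1}=\Phi(W\xi_j)$ has a nonzero first entry if and only if $\tau$ halts.
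\end{lemma}
\begin{proof}
See Appendix~\ref{app:net}.
\end{proof}

The network is contracting, so errors in following its dynamics can be controlled by a fixed quadratic penalty.

\begin{lemma}\label{lem:block}
There are a fixed $n$ and an algorithm that maps $\tau$ to a form on $\ell_2^n$,
\[
B(Y)=\sum_{\alpha,\beta=1}^n\ \sum_{k,k'} b_{\alpha\beta}(k-k')\,Y_\alpha(k)Y_\beta(k'),
\]
with integer coefficients $b_{\alpha\beta}(l)=b_{\beta\alpha}(-l)$ that vanish for $|l|>1$, such that:
\begin{enumerate}
\item[(i)] All $b_{\alpha\alpha}(0)$ equal one number $\Lambda>0$. For each pair $(\alpha,\beta)$, at most one $l$ has $b_{\alpha\beta}(l)\ne0$.
\item[(ii)] If $\tau$ does not halt, then $B(Y)\ge0$ for all $Y\ge0$.
\item[(iii)] If $\tau$ halts, then $B(Y)<0$ for some $Y$ with $0\le Y_\alpha(k)\le Y_1(k)=2^{-|k|}$ for all $\alpha$ and $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nonnegative signals $x,s\in\ell_2^m$ and $u\in\ell_2$, define
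\begin{align*}
\rho(k)&:=x(k)-s(k)-Wx(k-1)-u(k)\xi_0,\\
c(k)&:=|\rho(k)|^2+x(k)^\top s(k)+u(k)\,\mathbf 1^\top x(k-1),\\
B_0&:=\sum_k\big(12\,c(k)-x_1(k)^2\big).
\end{align*}

\emph{Suppose $\tau$ does not halt.} Let $\mathcal O:=\{t\xi_j: t\ge0,\ j\ge0\}$, and let $d(k)$ be the distance from $x(k)$ to $\mathcal O$. The first entry vanishes on $\mathcal O$, so $x_1(k)\le d(k)\le|x(k)|$.

We have $x=\Phi(x-s)+\min(x,s)$ and $|\min(x,s)|^2\le x^\top s$. Hence $x(k)$ lies within $|\rho(k)|+(x(k)^\top s(k))^{1/2}$ of
\[
\tilde x:=\Phi\big(Wx(k-1)+u(k)\xi_0\big).
\]
If $u(k)\le|x(k-1)|$, then $\tilde x$ is within $u(k)$ of $\Phi(Wx(k-1))$. That point is within $\frac12d(k-1)$ of $\mathcal O$, because $x\mapsto\Phi(Wx)$ is $\frac12$-Lipschitz and maps $\mathcal O$ into itself. If instead $u(k)>|x(k-1)|$, then $\tilde x$ is within $|x(k-1)|$ of $u(k)\xi_0\in\mathcal O$. Also,
\[
\min\big(u(k),|x(k-1)|\big)^2\le u(k)\mathbf 1^\top x(k-1).
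\]
In both cases, the Cauchy-Schwarz inequality gives
\[
d(k)\le\tfrac12d(k-1)+\sqrt{3c(k)}.
\]
Taking $\ell_2$ norms yields $\|d\|^2\le12\sum_kc(k)$. Thus $B_0\ge0$.

\emph{Suppose $\tau$ halts.} Set $u(0)=1$, $x(k)=\xi_k$ for $k\ge0$, and $s(k)=\Phi(-W\xi_{k-1})$ for $k\ge1$. Set all other samples to zero. Then $c\equiv0$ and $B_0<0$. Every entry at time $k$ is at most $2^{-|k|}$.

Three modifications now give the required structure. First, add a channel that does not appear in the form. In the halting case it carries $2^{-|k|}$.

Second, equalize the diagonal. The total coefficient of each squared sample is nonnegative. Choose an integer $\Lambda$ larger than all these coefficients. For a channel $Y$ with coefficient $\Lambda-\sigma$, add two channels $Y',Y''$ and the terms
\[
\tfrac\sigma2\|Y-Y'\|^2+\tfrac\sigma2\|Y-Y''\|^2+(\Lambda-\tfrac\sigma2)\|Y'-Y''\|^2.
\]
These terms are nonnegative and vanish when $Y=Y'=Y''$. All diagonal coefficients now equal $\Lambda$.

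Third, sum three independent copies of the form, indexed by $\Z_3$. Relabel the channels so that channel $(i,\nu)$, with $\nu\in\Z_3$, carries channel $i$ of copy $\nu-k$ at time $k$. Then $(i,\nu)$ and $(i',\nu')$ can interact only at the single offset $l\in\{-1,0,1\}$ with $l\equiv\nu-\nu'\pmod 3$. In the halting case, use the same signals in all three copies.

Finally, clear denominators and list first a channel that carries $2^{-|k|}$. The number of channels is $n=9(2m+2)$.
\end{proof}

\subsection{Reduction to One Nonnegative Signal}

We give each channel a time slot within a long period. A shift-invariant form does not know where the period starts, so the alignment must be enforced using time differences alone.

Let $p:=4^{n+1}$, $s_\alpha:=4^\alpha$, and $S:=\{s_1,\ldots,s_n\}\subset\Z_p$. Two integers, or residues, are \emph{compatible} if their difference lies in $S-S$ modulo $p$. A \emph{frame} is a subset of $\Z_p$ of the form $t+S$ or $t-S$.

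\begin{lemma}\label{lem:frame}
The residues $s_\alpha-s_\beta$ with $\alpha\ne\beta$ are nonzero and distinct. Every pairwise compatible set of residues lies in a frame. Three distinct residues lie in at most one frame.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

\begin{theorem}\label{thm:toeplitz}
There are a fixed $N_1$ and an algorithm that maps $\tau$ to integers $a_j=a_{-j}$, vanishing for $|j|>N_1$, such that
\[
T(y):=\sum_{j,j'}a_{j-j'}\,y(j)y(j')
\]
has the following properties. If $\tau$ does not halt, then $T(y)\ge0$ for all nonnegative $y\in\ell_2$. If $\tau$ halts, then $T(y)<0$ for some nonnegative $y\in\ell_2$ that satisfies
\begin{equation}\label{eq:growth}
y(j)\le2\sum_{i=1}^{N_1}y(j-i)\quad\text{for all }j.
\end{equation}
\end{theorem}
\begin{proof}
Let $N_1:=12p$ and define
\begin{itemize}
\item $a_j:=\Lambda$ if $j=0$, or if $|j|\le N_1$ and $j$ is not compatible with $0$;
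\item $a_{lp+s_\alpha-s_\beta}:=b_{\alpha\beta}(l)$ for $\alpha\ne\beta$;
\item $a_j:=0$ otherwise.
\end{itemize}
This is well defined by Lemma~\ref{lem:frame}. If $y$ is supported on $S+p\Z$, then
\begin{equation}\label{eq:embed}
T(y)=B(Y),\quad\text{where }Y_\alpha(k):=y(kp+s_\alpha).
\end{equation}

\emph{Suppose $\tau$ halts.} Use \eqref{eq:embed} to embed the signal from Lemma~\ref{lem:block}(iii). Then $T(y)<0$. Moreover, $Y_\alpha(k)\le2Y_1(k-1)$, and the second sample lies between $1$ and $2p$ steps before the first. This gives \eqref{eq:growth}.

\emph{Suppose $\tau$ does not halt}, but $T(y)<0$ for some $y\ge0$. By continuity, we may assume that $y$ has finite support $\Sigma$. Choose such a $y$ with $|\Sigma|$ minimal. We show that the residues of $\Sigma$ lie in one frame.

\emph{Step 1: Points of $\Sigma$ at distance at most $N_1$ are compatible.} This is the mass-shifting argument of Motzkin and Straus \cite{ms65}. If $j,j'$ were an incompatible pair, then $a_{j-j'}=a_0$. Hence $T$ would be affine along the segment that moves mass between $y(j)$ and $y(j')$. At one endpoint $T$ would be negative and the support smaller.

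\emph{Step 2: The negative coefficients connect $\Sigma$.} Join $j,j'\in\Sigma$ by an edge if $a_{j-j'}<0$. Each edge has length less than $2p$. If this graph were disconnected, then $y=y'+y''$ with smaller supports and $T(y)\ge T(y')+T(y'')$. This contradicts minimality.

\emph{Step 3: The frame is the same everywhere.} If $|\Sigma|\le2$, the claim follows from Lemma~\ref{lem:frame}. Otherwise, each point of $\Sigma$ lies on a path with three vertices.

Such a path has three distinct residues. Adjacent vertices have different residues because $a_{lp}\ge0$ for all $l$. Equal residues at the two ends would give two offsets $l$ with $b_{\alpha\beta}(l)\ne0$ for one pair $(\alpha,\beta)$, contrary to Lemma~\ref{lem:block}(i).

For $j\in\Sigma$, let $\Sigma_j:=\Sigma\cap[j-6p,j+6p]$. This set is pairwise compatible by Step 1 and contains three distinct residues. Its residues therefore lie in a unique frame $F_j$. If $j$ and $j'$ are adjacent, a three-vertex path containing $j$ lies in both $\Sigma_j$ and $\Sigma_{j'}$. Thus $F_j=F_{j'}$. By Step 2, all these frames coincide.

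The form $T$ is invariant under shifts and time reversal. We may therefore assume $\Sigma\subset S+p\Z$. Then \eqref{eq:embed} and Lemma~\ref{lem:block}(ii) give $T(y)\ge0$, a contradiction.
\end{proof}

\subsection{From Nonnegative Signals to Sector Bounds}

Sector pairs can change sign. The next lemma adds a penalty that pays for every sign change but vanishes on the signal we need. Let $\mu:=2^{N_1}$, $\kappa:=\mu+1$, and
\begin{align*}
\eta(k)&:=v(k)-\tfrac12v(k-1)-\mu w(k-1),\\
C&:=\kappa^{3N_1}N_1^2\sum_{j\ge1}|a_j|.
\end{align*}
Define an integer matrix $M_\tau$ of order $N_1$ by
\begin{equation}\label{eq:Mtau}
\begin{split}
\tfrac14\,r(k)^\top M_\tau r(k)={}&a_0w(k)^2+C\eta(k)^2\\
&+2\sum_{j\ge1}a_jw(k)w(k-j).
\end{split}
\end{equation}

\begin{lemma}\label{lem:sector}
If $\tau$ does not halt, then every sector pair satisfies the hard IQC defined by $M_\tau$. If $\tau$ halts, then $J_{M_\tau}(v,w)<0$ for some finitely supported pair with $0\le w\le v$.
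\end{lemma}
\begin{proof}
For a sector pair, $v(i)=g(i)v(i-1)+\eta(i)$ with $g(i)=\frac12+\mu\delta(i-1)\in[\kappa^{-1},\kappa]$. Hence, for $0<k'-k\le N_1$,
\[
|v(k')-Gv(k)|\le\kappa^{N_1}\sum_{i=k+1}^{k'}|\eta(i)|
\]
for some $G\ge\kappa^{-N_1}$. If $w(k)w(k')<0$, then $v(k)v(k')<0$. The square of the left side is then at least $4G|v(k)v(k')|$. Therefore
\begin{equation}\label{eq:flip}
4|w(k)w(k')|\le\kappa^{3N_1}N_1\sum_{i=k+1}^{k'}\eta(i)^2.
\end{equation}

Fix $k_0$, let $\tilde w$ be $w$ truncated to $k\le k_0$, and let $y(k):=|\tilde w(k)|$. Then $T(y)-T(\tilde w)$ is the sum of $4a_{k'-k}|w(k)w(k')|$ over the pairs $k<k'\le k_0$ with opposite signs. For each lag $k'-k$, a given index $i$ occurs in \eqref{eq:flip} for at most $N_1$ pairs. Thus
\[
T(\tilde w)+C\sum_{i\le k_0}\eta(i)^2\ge T(y).
\]
The left side is the partial sum of \eqref{eq:Mtau}. The right side is nonnegative if $\tau$ does not halt.

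If $\tau$ halts, let $w$ be the signal in Theorem~\ref{thm:toeplitz} and set $v(k):=\mu\sum_{i\ge1}2^{1-i}w(k-i)$. Then $\eta=0$, and \eqref{eq:growth} gives $0\le w\le v$. Hence $J_{M_\tau}(v,w)=4T(w)<0$. The inequality persists when both signals are truncated to a long enough interval.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $N_0:=N_1+1$. For each set, we compute from $\tau$ an integer matrix whose hard IQC holds if $\tau$ does not halt, and whose soft IQC fails if $\tau$ halts. An enumeration of either version of the set would then enumerate the non-halting machines. Larger $N$ and $n_v$ follow by padding with zeros.

\emph{Part (a).} Use the right side of \eqref{eq:Mtau} without the term $C\eta(k)^2$. Its partial sums are the values of $T$ on truncations of $w$. The output $w=\phi(v)$ ranges over all nonnegative signals, so Theorem~\ref{thm:toeplitz} applies.

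\emph{Part (c).} Use $M_\tau$. Increments of $f$ are sector pairs, so Lemma~\ref{lem:sector} covers the non-halting case.

If $\tau$ halts, perturb the pair in Lemma~\ref{lem:sector} so that $w(k)=\delta(k)v(k)$ with $0<\delta(k)<1$ and the form remains negative. Fix $k$ with $v(k)\ne0$. Since $f$ is absolutely continuous and normalized, there are points where $f'<\delta(k)$ and points where $f'>\delta(k)$. For all small $\epsilon>0$, the continuous function
\[
t\mapsto\frac{f(t+\epsilon v(k))-f(t)}{\epsilon v(k)}
\]
therefore equals $\delta(k)$ at some point $\hat v(k)$. One $\epsilon$ works for the finitely many such $k$. Set $\hat v(k):=0$ elsewhere and $\bar v:=\hat v+\epsilon v$. The resulting increments are $(\epsilon v,\epsilon w)$, and they violate the IQC.

\emph{Part (b).} Apply part (c) to the two-channel form $J_{M_\tau}(v_1-v_2,\,w_1-w_2)$.

\emph{Part (d).} Lemma~\ref{lem:sector} covers $\I_N^{sec}$. For $\I_N^{slope}$, use the form $J_{M_\tau}(\Delta\bar v,\Delta\bar w)$, where $\Delta\bar v(k):=\bar v(k)-\bar v(k-1)$. If $\bar w=f(\bar v)$ and $f$ is slope restricted, then $(\Delta\bar v,\Delta\bar w)$ is a sector pair. This covers the non-halting case.

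If $\tau$ halts, let $\bar v,\bar w$ be the running sums of the pair in Lemma~\ref{lem:sector}. Interpolate the points $(\bar v(k),\bar w(k))$ linearly and extend by constants. Since $0\le w\le v$, this defines an activation $f$ with slopes in $[0,1]$. Once $\bar v$ has been constant for $N_0$ steps after its last increase, return it to zero in $L$ equal steps, keeping $\bar w=f(\bar v)$. The signals now lie in $\ell_2$, and the return contributes only $O(1/L)$ to the form. The IQC therefore fails for large $L$. \hfill$\blacksquare$

\vspace{0.1in}
The next corollary applies to any algorithmically generated hierarchy of multipliers defined by matrix inequalities, sums of squares, or copositivity conditions with rational data.

\begin{corollary}\label{cor:catalog}
Fix one of the families in Theorem~\ref{thm:main}. Suppose an algorithm lists semialgebraic sets $\mathcal C_1,\mathcal C_2,\ldots$ of valid IQCs, of any orders, by formulas with integer coefficients. Then there is a valid integer matrix $M$ of order $N_0$ such that $J_M$ is not a finite nonnegative combination of forms from these sets.
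\end{corollary}
\begin{proof}
For each $l$, it is decidable by the Tarski-Seidenberg theorem whether $J_M$ is a nonnegative combination of $l$ forms from $\mathcal C_1\cup\cdots\cup\mathcal C_l$. The integer matrices that pass for some $l$ are thus enumerable, and they are valid. By Theorem~\ref{thm:main}, they are not all the valid integer matrices.
\end{proof}

\section{Related Extensions}

\subsection{Filters With Two Delays}

The order $N_0$ obtained above is very large. However, finite descriptions already fail at order two, even for one copy of the activation. The proof separates rational from irrational frequencies. Rational frequencies play a related role in the phase limitations of Zames-Falb multipliers \cite{zch22}.

\begin{theorem}\label{thm:two}
Let $f$ be an activation, $N\ge2$, and $n_v\ge1$. Then $\I_N(f,n_v)$ is semialgebraic if and only if $f$ is linear.
\end{theorem}
\begin{proof}
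($\Leftarrow$) For linear $f$, membership is a frequency-domain inequality on the unit circle. This is a semialgebraic condition.

($\Rightarrow$) Suppose $f$ is nonlinear, with Lipschitz constant $\ell$. On the first channel, consider the form
\begin{equation}\label{eq:res}
\sum_k\big[\epsilon v(k)^2-w(k)\big(v(k+1)-v(k-1)\big)+L\rho_c(k)^2\big],
\end{equation}
where $\rho_c(k):=v(k+1)-2cv(k)+v(k-1)$. Let $\mathcal E$ be the set of $c\in(-1,1)$ such that, for every $\epsilon>0$, some $L$ makes \eqref{eq:res} a valid IQC. If the complete set were semialgebraic, then $\mathcal E$ would be a finite union of points and intervals. We show that $\mathcal E$ is dense and has infinite complement in $(-1,1)$, which rules this out.

\emph{Density.} Let $c=\cos\omega$ with $\omega/\pi$ irrational, and fix $\epsilon>0$. Let $g$ be any $\ell$-Lipschitz activation. For $v(k)=A\cos(\omega k+\theta)$ with $A>0$,
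\[
g(v(k))\big(v(k+1)-v(k-1)\big)=A^2h(\omega k+\theta),
\]
where $h(t):=-2\sin\omega\,\sin t\;g(A\cos t)/A$. This function is periodic, has mean zero, and is $4\ell$-Lipschitz. All such functions form a compact family in the uniform norm. By equidistribution, their averages along $\omega k+\theta$ tend to zero uniformly. The averages of $\cos^2(\omega k+\theta)$ tend uniformly to $\frac12$. Hence there is a $K$ such that
\[
\sum_{k=1}^K\big[\epsilon v(k)^2-g(v(k))\big(v(k+1)-v(k-1)\big)\big]>0
\]
for all such $g$ and all nonzero sinusoids of frequency $\omega$.

These sinusoids are exactly the nonzero vectors $(v(0),\ldots,v(K+1))$ on which $\sum_{k=1}^K\rho_c(k)^2$ vanishes. The unit vectors and the restrictions of the functions $g$ to $[-1,1]$ form compact sets. So, for some $L$, the terms $k=1,\ldots,K$ of \eqref{eq:res} have a nonnegative sum for all unit $v$ and all $w=g(v)$. Taking $g(t)=f(At)/A$ extends this to $w=f(v)$ with $v$ of any norm $A$. Summing over all shifts shows that \eqref{eq:res} is valid. Thus $c\in\mathcal E$.

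\emph{Infinite complement.} A globally Lipschitz polynomial has degree at most one. Hence $f$ is not a polynomial on some interval $[-A,A]$. If $F'=f$, then the even function $F(A\cos t)$ is not a trigonometric polynomial. Its derivative $h(t):=-Af(A\cos t)\sin t$ therefore has a nonzero $q$th Fourier coefficient for infinitely many $q\ge3$.

Fix such a $q$ and let $\omega:=2\pi/q$. The function $\theta\mapsto\sum_{k=1}^qh(\omega k+\theta)$ has mean zero and a nonzero $q$th Fourier coefficient. It is thus positive at some $\theta$. For $v(k)=A\cos(\omega k+\theta)$ and $c=\cos\omega$, we have $\rho_c=0$ and
\[
f(v(k))\big(v(k+1)-v(k-1)\big)=2\sin\omega\;h(\omega k+\theta).
\]
For small $\epsilon$, each period therefore contributes a negative amount to \eqref{eq:res}. For any fixed $L$, truncation to many periods adds only a bounded term. Hence $\cos(2\pi/q)\notin\mathcal E$.
\end{proof}

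\vspace{0.1in}
Two delays cannot be replaced by one. The proof below uses the required supply from dissipativity theory \cite{willems72}.

\begin{proposition}
$\I_1(\phi,1)$ is the projection of the feasible set of an SDP.
\end{proposition}
\begin{proof}
Let $q(b,a)$ be the value of $r(k)^\top Mr(k)$ when $v(k)=b$, $v(k-1)=a$, and $w=\phi(v)$. We claim that $M$ is valid if and only if there is a function $V(a)=P_+\phi(a)^2+P_-(\phi(a)-a)^2$ with
\begin{equation}\label{eq:one}
q(b,a)+V(a)-V(b)\ge0\quad\text{for all }a,b.
\end{equation}
Sufficiency follows by summation. For necessity, let $V(a)$ be the infimum of $\sum_{k\le0}q(v(k),v(k-1))$ over finitely supported $v$ with $v(0)=a$. Validity gives $-q(0,a)\le V(a)\le q(a,0)$. Also $V(ta)=t^2V(a)$ for $t>0$, so $V$ has the stated form. Appending one sample gives \eqref{eq:one}.

Condition \eqref{eq:one} says that a matrix depending linearly on $(M,P_+,P_-)$ lies in $\Mc^2$. In this dimension $\Mc^2=\Mh^2$ \cite{complete}.
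\end{proof}

\subsection{Approximation by Static Complete Sets}

Theorem~\ref{thm:main} concerns exact membership. For ReLU, an arbitrarily small margin restores a description by copositivity. With $z:=(v,w)$, write
\[
J_M(z)=\sum_k\sum_{|j|\le N}z(k)^\top\Pi_jz(k-j),\qquad\Pi_{-j}=\Pi_j^\top,
\]
and set $\epsilon_K:=\frac{\pi^2}{2(K+2)^2}\sum_jj^2\|\Pi_j\|$.

\begin{theorem}\label{thm:closure}
$M\in\I_N(\phi,n_v)$ if and only if, for every $K\ge N$, there is $\hat M\in\Mc^{(K+1)n_v}$ such that
\[
J_{\hat M}(z)=J_M(z)+\epsilon_K\|z\|^2\quad\text{for all }z\in\ell_2^{2n_v}.
\]
\end{theorem}
\begin{proof}
($\Leftarrow$) Each term of $J_{\hat M}$ is nonnegative when $w=\Phi(v)$. Let $K\to\infty$.

($\Rightarrow$) We adapt the localization argument used for Schr\"odinger operators \cite{cfks}. Let $\theta(i)$ be proportional to $\sin\frac{\pi(i+1)}{K+2}$ for $0\le i\le K$, and zero elsewhere, with $\theta\ge0$ and $\|\theta\|=1$. Its autocorrelations satisfy $\sigma_1=\cos\frac{\pi}{K+2}$ and
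\[
1-\sigma_j=\tfrac12\|\theta-\theta(\cdot-j)\|^2\le j^2(1-\sigma_1)\le\frac{\pi^2j^2}{2(K+2)^2}.
\]
Multiplication by $\theta$ preserves the graph of $\Phi$. Hence $z\mapsto J_M(\theta z)$ is a static QC on $K+1$ samples.

Summing this QC over all shifts gives the form with coefficients $\sigma_j\Pi_j$. Subtract that form from $J_M(z)+\epsilon_K\|z\|^2$. The remainder is nonnegative for every $z$, since $\sum_j(1-\sigma_j)\|\Pi_j\|\le\epsilon_K$. The matrix Fej\'er-Riesz theorem \cite{rosenblum} writes any nonnegative shift-invariant form of order $N$ as $\|Hz\|^2$, with $H$ an FIR filter of order $N$. The static QC $J_M(\theta z)+|(Hz)(K)|^2$ defines $\hat M$.
\end{proof}

\section{Stability and Performance Analysis With ReLU Constraints}

\subsection{Dynamic Systems and Lifting}

Consider the recurrent network
\begin{equation}\label{eq:sys}
\begin{split}
x(k+1)&=Ax(k)+B_1w(k),\\
v(k)&=C_1x(k)+D_{11}w(k),\qquad w(k)=\Phi(v(k)),
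\end{split}
\end{equation}
with $x(k)\in\R^{n_x}$. We assume it is well-posed, so each state determines a unique $v(k)$. It is \emph{internally stable} if $x(k)\to0$ from every initial state.

Following \cite{lifted}, let $x:=x(0)$ and stack $K$ consecutive samples into $v,w\in\R^{Kn_v}$. The linear equations become $x(K)=A_Kx+B_Kw$ and $v=C_Kx+D_Kw$.

\subsection{Exactness of the SDP Relaxation for Stability}

The relaxation $\Mh^m$ is inexact for large $m$. The next lemma shows that, in bounding one linear function, it loses at most a constant factor.

\begin{lemma}\label{lem:cone}
Let $U$ be a subspace and $\mathcal K:=\{\zeta\in U:G\zeta\ge0\}$. Assume $|a^\top\zeta|\le|R\zeta|$ on $\mathcal K$. If $\zeta$ is a random vector in $U$ with finite second moments and $\E[(G\zeta)(G\zeta)^\top]$ is entrywise nonnegative, then $\E(a^\top\zeta)^2\le2\,\E|R\zeta|^2$.
\end{lemma}
\begin{proof}
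Apply the minimax theorem to $u^\top R\zeta\mp a^\top\zeta$, with $|u|\le1$ and $\zeta$ in the unit ball of $\mathcal K$. This gives $u_+,u_-$ of norm at most one such that $b_+-t$ and $b_-+t$ are nonnegative on $\mathcal K$. Here $b_\pm:=u_\pm^\top R\zeta$ and $t:=a^\top\zeta$.

By Farkas' lemma, both functions agree on $U$ with nonnegative combinations of the entries of $G\zeta$. Hence $\E[(b_+-t)(b_-+t)]\ge0$, or equivalently,
\[
\E\big(t-\tfrac12(b_+-b_-)\big)^2\le\E\big(\tfrac12(b_++b_-)\big)^2.
\]
It follows that
\[
\E t^2\le\tfrac12\E(b_++b_-)^2+\tfrac12\E(b_+-b_-)^2\le2\,\E|R\zeta|^2.
\]
\end{proof}

\begin{theorem}\label{thm:stab}
The system \eqref{eq:sys} is internally stable if and only if there are $K$ and $M\in\Mh^{Kn_v}$ such that
\begin{equation}\label{eq:lmi}
|A_Kx+B_Kw|^2-|x|^2+\begin{bmatrix}v\\w\end{bmatrix}^\top M\begin{bmatrix}v\\w\end{bmatrix}<0
\end{equation}
for all $(x,w)\ne0$, where $v=C_Kx+D_Kw$.
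\end{theorem}
\begin{proof}
Let $\Gamma$ be the closed cone of pairs $\zeta=(x,w)$ with $w=\Phi(C_Kx+D_Kw)$. By well-posedness, it is the graph of a function of $x$. Compactness gives $|w|\le c|x|$ on $\Gamma$ for some $c$, and so this function is continuous.

($\Leftarrow$) The term with $M$ is nonnegative on $\Gamma$. Hence the state contracts by a fixed factor every $K$ steps. The intermediate states are bounded by a multiple of $|x|$.

($\Rightarrow$) By continuity and compactness, every unit initial state enters the ball of radius $\frac12$ within a uniformly bounded time. Homogeneity then gives exponential stability. Choose $K$ so that $|x(K)|\le\epsilon|x|$ on $\Gamma$, with $2n_x\epsilon^2<1$.

Let $q(\zeta):=|x|^2-|A_Kx+B_Kw|^2$. Let $\mathcal L$ be the range of the map $\zeta\mapsto z:=(v,w)$. The kernel of this map lies in $\Gamma$, so $q$ is positive definite on the kernel. Each $z\in\mathcal L$ thus has a unique preimage $\zeta(z)$ minimizing $q$, and $\zeta(z)$ is linear in $z$. Set $\bar q(z):=q(\zeta(z))$, and extend $\bar q$ by orthogonal projection onto $\mathcal L$.

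Fix a sign matrix $D$ and a positive semidefinite, entrywise nonnegative matrix $X$ of trace one. Let $z:=E_Ds$, where $s$ is a centered Gaussian vector with covariance $X$. Suppose $z\in\mathcal L$ almost surely.

Then $\zeta(z)$ lies in the subspace $U$ on which $(v,w)\in\operatorname{range}E_D$, and $Dv=s$. The cone $\{\zeta\in U:Dv\ge0\}$ is contained in $\Gamma$. Applying Lemma~\ref{lem:cone} to each entry of $x(K)$ and of $w$ gives
\[
\E|x(K)|^2\le2n_x\epsilon^2\,\E|x|^2,\qquad\E|w|^2\le2Kn_vc^2\,\E|x|^2.
\]
Since $X\ne0$, the second inequality implies $\E|x|^2>0$. The first then gives $\E\bar q(z)>0$.

The pairs $(D,X)$ form a compact set. We have shown that $\E\bar q(z)$ is positive wherever $\E\operatorname{dist}(z,\mathcal L)^2$ vanishes. Hence there are $\lambda,\eta>0$ such that
\[
z^\top Mz:=\bar q(z)+\lambda\operatorname{dist}(z,\mathcal L)^2-\eta|z|^2
\]
satisfies $\operatorname{tr}(E_D^\top ME_DX)\ge0$ for all $(D,X)$. The dual cone of these matrices $X$ consists of the sums of a positive semidefinite and a nonnegative matrix \cite{berman}. Thus $M\in\Mh^{Kn_v}$.

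The left side of \eqref{eq:lmi} equals $\bar q(z)-q(\zeta)-\eta|z|^2$. This is at most $-\eta|z|^2$ in general, and it equals $-q(\zeta)<0$ when $z=0$ and $\zeta\ne0$.
\end{proof}

\vspace{0.1in}
Inequality \eqref{eq:lmi} is the stability block of the matrix inequality in \cite{complete}, applied to the lifted system with $P=I$.

\subsection{Exact Performance Bounds}

Exact gain bounds are undecidable even without feedback.

\begin{corollary}\label{cor:gain}
The following problem is undecidable. Given an integer $\gamma^2$ and a single-input integer FIR filter $H$, of a fixed order and output dimension, decide whether $\|H\phi(d)\|\le\gamma\|d\|$ for all $d\in\ell_2$.
\end{corollary}
\begin{proof}
The condition is equivalent to $\|Hy\|\le\gamma\|y\|$ for all $y\ge0$. Take $T$ from Theorem~\ref{thm:toeplitz} and set $\gamma^2:=a_0+2\sum_{j\ge1}|a_j|$. Then
\[
\gamma^2\|y\|^2-T(y)=\sum_{j=1}^{N_1}|a_j|\,\big\|y-\operatorname{sign}(a_j)\,y(\cdot-j)\big\|^2.
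\]
Write each $|a_j|$ as a sum of four integer squares. The right side becomes $\|Hy\|^2$ for an integer filter with $4N_1$ outputs.
\end{proof}

\section{Example}

This example illustrates the discontinuity behind Theorem~\ref{thm:two}. Consider the form \eqref{eq:res} for the scalar ReLU with $c=-\frac12$. Let $v$ repeat the values $(2,1,-3)$. Then $\rho_c=0$, and each period contributes
\[
14\epsilon-\big[2(1+3)+(-3-2)\big]=14\epsilon-3.
\]
Thus no weight $L$ gives a valid IQC if $\epsilon<3/14$. On the other hand, there are values $c=\cos\omega$ arbitrarily close to $-\frac12$ with $\omega/\pi$ irrational. For these values, every $\epsilon>0$ admits a valid weight.

\section{Conclusions}

The finite description of static ReLU constraints does not extend to IQCs. With two delays, the complete set of any nonlinear activation is not semialgebraic. At a fixed higher order, it is undecidable for one ReLU and for two copies of any normalized activation. The static complete sets nevertheless approximate every ReLU IQC, and their SDP relaxation certifies every stable network of the form \eqref{eq:sys}.

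We have not determined the smallest undecidable order. Decidability also remains open for the non-incremental IQCs of a single $\tanh$ or saturation, and for continuous-time IQCs.

\appendix

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

There is a fixed counter machine that halts, from an initial configuration computable from $\tau$, if and only if $\tau$ halts \cite{minsky}. Each instruction either increments a counter, or tests it for zero and decrements it if it is positive. Let the halting state loop to itself.

Encode a configuration by a constant $t=1$, state indicators $b_i\in\{0,1\}$, and numbers $c_j=2^{-n_j}$, where the $n_j$ are the counter values. One machine step takes four bias-free ReLU layers:
\begin{enumerate}
\item Compute $z_j:=\phi(2c_j-t)$, which is $1$ if $n_j=0$ and $0$ otherwise.
\item Compute an indicator $\beta$ for each branch of the program. The two branches of a test use $\phi(b_i+z_j-t)$ and $\phi(b_i-z_j)$. Other instructions use $b_i$.
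\item For each branch and counter, compute $\phi(\gamma c_j-2(t-\beta))=\beta\gamma c_j$. Here $\gamma$ is $\frac12$, $2$, or $1$ if that branch increments, decrements, or keeps the counter, respectively.
\item Sum over branches to obtain the new $b_i$ and $c_j$.
\end{enumerate}
All values are nonnegative, so they can be copied through a layer.

Arrange the layers in a block-cyclic matrix $W$. Let $\xi_0$ hold the initial configuration in its first block and zeros elsewhere, with the halting indicator as its first entry. The orbit then has the stated property. By positive homogeneity, scaling $W$ and $\xi_0$ by positive rationals only rescales each orbit point. This gives the norm bounds. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

A sum of at most three differences $s_\alpha-s_\beta$ has the form $\sum_\alpha c_\alpha4^\alpha$ with $|c_\alpha|\le3$, and its magnitude is less than $p$. If it vanishes modulo $p$, then it vanishes as an integer. All $c_\alpha$ are then zero, since the lowest nonzero coefficient would have to be divisible by $4$. This proves the first claim.

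Now translate a nonempty, pairwise compatible set so that it contains $0$. Each other element is $s_\alpha-s_\beta$ for a unique pair with $\alpha\ne\beta$. Consider two such pairs $(\alpha,\beta)$ and $(\alpha',\beta')$. If $\alpha\ne\alpha'$ and $\beta\ne\beta'$, then no terms cancel in $s_\alpha-s_\beta-s_{\alpha'}+s_{\beta'}$. By the first paragraph, this residue is not in $S-S$. Hence any two of the pairs agree in one coordinate.

If two distinct pairs share their first coordinate, any third pair must share it too, since it cannot match both second coordinates. The same holds with the coordinates exchanged. Thus the set lies in $s_\alpha-S$ or in $S-s_\beta$ for one index.

Finally, the frames containing $0$ are exactly the sets $s_\alpha-S$ and $S-s_\beta$. A nonzero element $s_\alpha-s_\beta$ lies only in the two with its own indices. Two distinct nonzero elements therefore share at most one of these frames. \hfill$\blacksquare$

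\end{document}
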